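# Optimal Open-Loop Momentum for Gradient-free and Projection-free Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Tao and Chen (2020) built their zeroth-order Frank-Wolfe methods on a momentum framework with three feasible sequences. We ask how fast this framework can be when all its parameters are fixed in advance. We answer for smooth, possibly nonconvex problems satisfying quasar-convexity, quadratic growth and strict complementarity. An explicit schedule reaches Frank-Wolfe gap $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations, with one linear minimization per iteration and no explicit dependence on the dimension. Conversely, every schedule fixed in advance needs $\Omega(\log^2(1/\epsilon))$ iterations, already on convex problems in $\mathbb R^3$. The optimal open-loop rate of the framework is therefore $\exp(-\Theta(\sqrt T))$. The momentum is essential: without it, every step-size rule needs $\Omega(\epsilon^{-1/2})$ iterations on one strongly convex quadratic over a nuclear norm ball.

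## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact and $f$ is smooth. The set is accessed through linear minimization, and the objective through values of the $f_i$. A standard example is the nuclear norm ball, where linear minimization requires only a leading pair of singular vectors.

Huang et al. (2020) approached (1) by combining zeroth-order gradient estimators with a new momentum framework. The framework feeds each answer of the linear oracle into two Frank-Wolfe updates and then mixes the results. Their analysis treats this mixing as a small perturbation of an ordinary Frank-Wolfe step, and their gains in query complexity come from the estimators. This leaves a question about the framework itself:

> *Can this momentum achieve something that no choice of Frank-Wolfe step sizes can, and what is the best rate it allows?*

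We answer the question for open-loop parameters, meaning parameters chosen before the run, as theirs are. The decisive case is a solution inside a flat face around which the set is curved. On the nuclear norm ball, this is the usual situation for a low-rank solution of rank at least two.

**Table 1.** Iterations needed for Frank-Wolfe gap $\epsilon$ under Assumptions 1–4, with their constants fixed. An iteration uses $2nd$ function queries. The first row does not need Assumptions 2–4.

| Method | Parameters | Reference | Iterations |
|---|---|---|---|
| Momentum framework | Original schedule | Huang et al. (2020) | $O(\epsilon^{-2})$ |
| Momentum framework | Two-sweep schedule | Theorem 1 | $O(\log^2(1/\epsilon))$ |
| Momentum framework | Any open-loop schedule | Theorem 2 | $\Omega(\log^2(1/\epsilon))$ |
| Plain Frank-Wolfe | Any step sizes, even adaptive | Theorem 3 | $\Omega(\epsilon^{-1/2})$ |

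### Contributions

1. We give a deterministic open-loop schedule whose last iterate converges at rate $\exp(-\Omega(\sqrt T))$. It uses no line search, away step or active set. To our knowledge, this is the first superpolynomial rate for an open-loop Frank-Wolfe method on the nuclear norm ball with a boundary solution of arbitrary rank.
2. We prove a matching lower bound for all open-loop schedules of the framework, including randomized ones.
3. We show that without momentum no step sizes can beat $T^{-2}$ on this class, even if they are chosen with full knowledge of the problem.

## 2. Related Works

### 2.1 Zeroth-Order and Open-Loop Frank-Wolfe Methods

Zeroth-order Frank-Wolfe methods were studied by Balasubramanian and Ghadimi (2018), Huang et al. (2020) and Ye et al. (2025). Their bounds are polynomial in $1/\epsilon$ and hold under weaker assumptions than ours.

With exact gradients, line search can be slow when the solution lies on a face (Canon and Cullum, 1968). Open-loop steps $\ell/(t+\ell)$ give $O(t^{-2})$ on polytopes under strict complementarity (Bach, 2021; Wirth, Kerdreux and Pokutta, 2023). They give $O(t^{-\ell})$ on strongly convex sets when the gradient stays away from zero (Wirth, Peña and Pokutta, 2023). Li et al. (2021) obtain accelerated polynomial rates with a different momentum method. Pokutta (2026) reviews the known rates of the plain method.

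### 2.2 Linear Rates and Lower Bounds

On the spectrahedron and the nuclear norm ball, linear rates are available from several singular vectors per iteration (Allen-Zhu et al., 2017; Ding et al., 2020). They are also available from away and pairwise steps designed for the spectrahedron (Garber, 2025; 2026). These methods are asymptotically faster than ours, but they are adaptive and use the matrix structure beyond the linear oracle.

Existing lower bounds include the high-dimensional bound of Jaggi (2013) and recent bounds on strongly convex sets (Grimmer and Liu, 2026; Halbey et al., 2026). Theorem 2 rests on a different obstruction: a short run of predetermined weights can represent only a few numbers.

### 2.3 Ravine Methods

Our schedule adapts the ravine method of Gelfand and Tsetlin (1961), which descends twice to the floor of a valley and extrapolates through the two points found. Each descent uses geometrically decreasing steps, as in Goffin (1977).

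The closest analysis is that of Davis and Jiang (2022) for unconstrained nonsmooth problems. Their adaptive method reduces the nonsmooth component of an averaged subgradient to the square of the current error before taking a long step. It has local complexity $O(\log^3(1/\epsilon))$, of which one logarithm pays for a line search. We use the same separation of scales, with predetermined convex combinations as the only operations.

## 3. Preliminaries

### 3.1 Gradient Estimator and Momentum Framework

Norms are Euclidean (Frobenius for matrices) unless marked otherwise. The Frank-Wolfe gap is $\mathcal G(z)=\max_{w\in\mathcal X}\langle\nabla f(z),z-w\rangle$. The coordinate-wise gradient estimator (CooGE) is

$$\hat\nabla_\mu f(z)=\sum_{j=1}^d\frac{f(z+\mu e_j)-f(z-\mu e_j)}{2\mu}\,e_j .$$

If $\nabla f$ is $L$-Lipschitz, its error is at most $L\sqrt d\,\mu$.

**Algorithm 1** (momentum framework of Huang et al., 2020). Start from $x_0=z_0\in\mathcal X$. For $t=0,1,\dots$, compute an estimate $v_t$ of $\nabla f(z_t)$ and an extreme point $w_t\in\arg\min_{w\in\mathcal X}\langle v_t,w\rangle$. Then set

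$$\begin{aligned}
x_{t+1}&=x_t+\gamma_t(w_t-x_t),\\
y_{t+1}&=z_t+\eta_t(w_t-z_t),\\
z_{t+1}&=(1-\alpha_{t+1})y_{t+1}+\alpha_{t+1}x_{t+1}.
\end{aligned}$$

An *open-loop schedule* is a sequence $(\eta_t,\gamma_t,\alpha_{t+1})\in[0,1]^3$ fixed before the run. We admit the endpoints $0$ and $1$ for $\eta_t$ and $\gamma_t$, which the original statement excludes. *Plain Frank-Wolfe* is the case $\alpha_t\equiv0$.

### 3.2 Assumptions

Let $x^*$ be a minimizer, $f^*=f(x^*)$ and $g^*=\nabla f(x^*)$. The face $F=\arg\min_{w\in\mathcal X}\langle g^*,w\rangle$ contains $x^*$. Let $V=\operatorname{span}(F-x^*)$, and let $P$ be the orthogonal projection onto $V$. Note that $Pg^*=0$. A single number $M\ge1$ bounds all condition numbers.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$, the diameter of $\mathcal X$ is at most $D$, and $f(z_0)-f^*\le MLD^2$.

**Assumption 2.** For all $z\in\mathcal X$,

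$$\tfrac LM\|z-x^*\|^2\le f(z)-f^*\le M\langle\nabla f(z),z-x^*\rangle .$$

**Assumption 3.** We have $x^*+a\in F$ for all $a\in V$ with $\|a\|\le D/M$. Moreover,

$$\langle g^*,w-x^*\rangle\ge\tfrac LM\operatorname{dist}(w,F)^2\qquad\text{for all }w\in\mathcal X.$$

**Assumption 4.** If $z,z'$ are within distance $D/M$ of $x^*$ and $z-z'\in V$, then $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge\frac LM\|z-z'\|^2$.

Assumption 2 combines quadratic growth with quasar-convexity (Hinder et al., 2020), and allows nonconvex $f$. Strong convexity implies Assumptions 2 and 4. For $f\in C^2$, Assumption 4 follows from Assumptions 2 and 3 after enlarging $M$, because the Hessian at $x^*$ is then positive definite on $V$.

Assumption 3 expresses strict complementarity. The next lemma records two standard cases; compare Ding et al. (2020).

**Lemma 1.** Assumption 3 holds for some $M$ if $\mathcal X$ is a polytope and $x^*$ is in the relative interior of $F$. It also holds on the unit nuclear norm ball if $g^*\ne0$ and the rank of $x^*$ equals the multiplicity of the top singular value of $g^*$. In that case $M$ depends only on $L$, the gap below this singular value, and the least nonzero singular value of $x^*$.

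## 4. The Two-Sweep Momentum Schedule

The schedule has one parameter $\rho\in(0,1/4]$.

**Algorithm 2** (two-sweep schedule for Algorithm 1).

1. **Warm-up.** Run $T_0=\lceil\rho^{-11}\rceil$ iterations with $(\eta,\gamma,\alpha)=(\rho^9,0,0)$.
2. **Rounds.** For $k=0,1,\dots$, define
$$\delta_k=\rho^4(1-\rho^2)^k,\qquad N_k=\lceil\rho^{-4}\ln(1/\delta_k)\rceil,$$
$$s_j=\rho^3\delta_k(1-\rho^4)^j,\qquad \beta_j=1-\prod_{i<j}(1-s_i),$$
and run two sweeps.
   - **First sweep.** For $j=0,\dots,N_k-1$, use $(\eta,\gamma,\alpha)=(s_j,0,0)$.
   - **Second sweep.** For $j=0,\dots,N_k-1$, use $(\eta,\gamma,\alpha)=(s_j,\,s_j/\beta_{j+1},\,0)$, except that $\alpha=\rho$ in the last iteration.

Let $z'$ be the point at which the second sweep starts, and let $z''$ be its last $y$-iterate. The first iteration of this sweep has $\gamma=1$, so it erases the old $x$. Since $\beta_{j+1}=(1-s_j)\beta_j+s_j$, induction gives $y=(1-\beta_j)z'+\beta_jx$ after $j\ge1$ iterations. At the end of the sweep, with $\beta=\beta_{N_k}$,

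$$x=z'+\frac{z''-z'}{\beta}.\tag{2}$$

Thus $x$ is a long extrapolation of the displacement $z''-z'$. It is feasible because it is also an average of oracle answers. The two sweeps remove the zigzag along the face from both $z'$ and $z''$, so that the extrapolation amplifies only useful motion.

## 5. Convergence Analysis

All proofs are in Appendix A.

### 5.1 Convergence Properties of the Two-Sweep Schedule

In this subsection, Assumptions 1–4 hold and $\rho\le(2M)^{-c}$ for a sufficiently large absolute constant $c$. The gradient estimates satisfy

$$\|v_t-\nabla f(z_t)\|\le LD\eta_t,\tag{3}$$

which holds for the CooGE with $\mu_t=D\eta_t/\sqrt d$.

**Lemma 2.** Suppose round $k$ starts at a point with $f-f^*\le LD^2\delta_k^2$. Then every iterate $z_t$ of the round has $f(z_t)-f^*\le2LD^2\delta_k^2$, and round $k+1$ starts at a point with $f-f^*\le LD^2\delta_{k+1}^2$.

**Theorem 1.** With the two-sweep schedule, for every $T\ge T_0$,

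$$f(z_T)-f^*\le2LD^2e^{-\rho^3\sqrt{T-T_0}},\qquad \mathcal G(z_T)\le2LD^2e^{-\frac12\rho^3\sqrt{T-T_0}}.$$

**Remark 1.** With $\rho=(2M)^{-c}$, gap $\epsilon\le LD^2$ costs $\operatorname{poly}(M)\log^2(2LD^2/\epsilon)$ linear minimizations and $2nd$ times as many function queries. If $M$ is unknown, take $\rho=1/\ln T$. This gives error $\exp(-\Omega(\sqrt T/\ln^3T))$ for every sufficiently large horizon $T$.

### 5.2 A Matching Lower Bound for Open-Loop Schedules

In the remaining results, $v_t=\nabla f(z_t)$. On all the hard instances, the CooGE with any $\mu\le D$ returns exactly this vector.

**Theorem 2.** There are absolute constants $L,D,M,C$ for which the following holds. Every problem below satisfies Assumptions 1–4 and has an objective that is convex on $\mathcal X$.

(a) There is one probability distribution over problems in $\mathbb R^3$ such that, for every open-loop schedule and every $T\ge1$,

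$$\Pr\big[f(z_T)-f^*\ge e^{-C\sqrt T}\big]\ge\tfrac14 .$$

(b) For each $T\ge1$, there is a distribution over problems in dimension $4T^2+2$ such that, for every open-loop schedule,

$$\Pr\big[\min_{t\le T}f(z_t)-f^*\ge e^{-C\sqrt T}\big]\ge\tfrac12 .$$

**Remark 2.** Convexity gives $\mathcal G\ge f-f^*$, so both bounds apply to the gap. The distributions do not depend on the schedule, so randomizing it does not help. The events in (a) occur infinitely often with probability at least $1/4$. Hence each schedule has a fixed three-dimensional problem on which its error is at least $e^{-C\sqrt T}$ for infinitely many $T$.

### 5.3 A Lower Bound without Momentum

**Theorem 3.** There are a strongly convex quadratic on the unit nuclear norm ball of $\mathbb R^{4\times4}$, a starting point and a constant $c_0>0$ such that Assumptions 1–4 hold and plain Frank-Wolfe satisfies

$$f(z_t)-f^*\ge\frac{c_0}{(t+1)^2}$$

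for all $t$ and every sequence of step sizes in $[0,1]$.

**Remark 3.** The original deterministic schedule of Huang et al. does not realize the speed-up of Theorem 1. On this instance, with horizon $T$, at least one of $z_t,z_{t+1}$ has error $\Omega(1/T)$ whenever $6\le t<T$.

## 6. Conclusions

Under Assumptions 1–4, the optimal open-loop rate of the momentum framework is $\exp(-\Theta(\sqrt T))$, while no step-size rule without momentum beats $T^{-2}$. These results determine the dependence on the accuracy. The polynomial dependence on $M$ is large and has not been optimized, and we make no claim about practical performance. Theorem 2 does not cover adaptive parameters or frameworks with more sequences.

## A. Supplementary Materials

Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 1

Since $\operatorname{dist}(\cdot,F)^2$ is convex, it suffices to check the inequality in Assumption 3 at extreme points. A polytope has finitely many, and the left side is positive at those outside $F$. This proves the first claim.

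For the nuclear norm ball, let $U_1,U_2$ hold the leading left and right singular vectors of $-g^*$. Then

$$F=\{U_1WU_2^\top:W\succeq0,\ \operatorname{tr}W=1\}.$$

By the rank condition, $F$ contains a relative ball around $x^*$ whose radius is the least nonzero singular value of $x^*$.

Let $\varsigma$ be the gap below the top singular value, or that value itself if there is no smaller one. For an extreme point $uv^\top$, put $p=(u,v)/\sqrt2$. Let $E$ be the top eigenspace of $-\begin{pmatrix}0&g^*\\g^{*\top}&0\end{pmatrix}$, and let $\bar p=(\bar u,\bar v)/\sqrt2$ be a unit vector of $E$ nearest to $p$. Then $\bar u\bar v^\top\in F$, and

$$\langle g^*,uv^\top-x^*\rangle\ge\varsigma\operatorname{dist}(p,E)^2\ge\tfrac\varsigma2\|p-\bar p\|^2\ge\tfrac\varsigma8\|uv^\top-\bar u\bar v^\top\|^2.\qquad\square$$

### A.2 Convergence Analysis of the Two-Sweep Schedule

Rescale so that $L=D=1$, and write $\Delta(z)=f(z)-f^*$. Here $C$ denotes a quantity bounded by a fixed polynomial in $M$. It may change between occurrences, but never depends on $\rho$, $k$ or $d$. We use conditions of the form $C\rho\le1$ finitely many times, and these determine $c$.

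By (3) and the choice of $w_t$, we have $\langle\nabla f(z_t),w_t-x^*\rangle\le\eta_t$. Smoothness and Assumption 2 then give

$$\Delta(y_{t+1})\le(1-\eta_t/M)\Delta(z_t)+2\eta_t^2.\tag{4}$$

**Lemma 3.** Let $w$ minimize $\langle v,\cdot\rangle$ over $\mathcal X$, and let $\bar w$ be its projection onto $F$. Then

$$\|w-\bar w\|\le M\|v-g^*\|,\qquad \langle Pv,w-x^*\rangle\le-\|Pv\|/M+M\|v-g^*\|^2 .$$

*Proof.* Assumption 3 and $\langle v,w-\bar w\rangle\le0$ give

$$\|w-\bar w\|^2/M\le\langle g^*,w-\bar w\rangle\le\langle g^*-v,w-\bar w\rangle,$$

which proves the first bound. Comparing $w$ with the relative ball in Assumption 3 gives $\langle v,w-x^*\rangle\le-\|Pv\|/M$. Also,

$$\langle(I-P)v,w-x^*\rangle=\langle g^*,w-x^*\rangle+\langle(I-P)(v-g^*),w-\bar w\rangle\ge-M\|v-g^*\|^2 .$$

Subtracting proves the second bound. $\square$

**Proof of Lemma 2.** Write $\delta=\delta_k\le\rho^4$ and $N=N_k$. Since $(1-\rho^4)^N\le\delta$, the schedule satisfies

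$$\frac{\delta}{2\rho}\le\sum_{j<N}s_j\le\frac\delta\rho,\qquad \sum_{j<N}s_j^2\le\rho^2\delta^2,\qquad s_{N-1}\le\delta^2,\qquad \frac\delta{4\rho}\le\beta\le\rho^3.\tag{5}$$

Number the iterations of the round $i=0,\dots,2N-1$. Let $u_0$ be its starting point, and let $u_{i+1}=u_i+\eta_i(w_i-u_i)$. The $z$-iterates of the round are $u_0,\dots,u_{2N-1}$, and $z'=u_N$, $z''=u_{2N}$.

*Step 1: motion orthogonal to the face.* By (4) and (5),

$$\Delta(u_i)\le(1+4\rho^2)\delta^2\le2\delta^2,\tag{6}$$

which is the first claim. Assumption 2, (3) and Lemma 3 now give

$$\|u_i-x^*\|,\quad\|v_i-g^*\|,\quad\|w_i-\bar w_i\|\ \le\ C\delta.\tag{7}$$

Since $\bar w_i-x^*\in V$, we get $\|(I-P)(w_i-u_i)\|\le C\delta$. Therefore the points $\hat u_i=u_0+P(u_i-u_0)$ satisfy

$$\|u_i-\hat u_i\|\le C\delta^2/\rho.\tag{8}$$

*Step 2: motion along the face.* Let $K$ be the intersection of $u_0+V$ with the closed ball of radius $1/M$ around $x^*$. It contains every $\hat u_i$, and $f$ is $(1/M)$-strongly convex on it. The minimizer $\bar u$ of $f$ on $K$ satisfies

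$$\|\bar u-u_0\|\le M\|P\nabla f(u_0)\|\le C\delta .$$

So $\bar u$ is interior to the ball, and $P\nabla f(\bar u)=0$.

Put $p_i=P\nabla f(\hat u_i)$ and $r_i=(f(\hat u_i)-f(\bar u))^{1/2}$. Strong convexity and smoothness give

$$r_i/M\le\|p_i\|\le\|\hat u_i-\bar u\|\le\sqrt{2M}\,r_i,\qquad\|p_i\|\le C\delta.\tag{9}$$

By (3) and (8), $\|p_i-Pv_i\|\le C\delta^2/\rho+\eta_i$. Combining this with Lemma 3 and (7),

$$\langle p_i,w_i-u_i\rangle\le-\|p_i\|/M+C\delta^2/\rho+2\eta_i .$$

Apply smoothness to the step $\hat u_{i+1}=\hat u_i+\eta_iP(w_i-u_i)$. With $\kappa=M^{-2}$ and a fixed $E=C\delta^2/\rho$, we obtain

$$r_{i+1}^2\le r_i^2-\kappa\eta_i(r_i-\tau_i/2),\qquad\text{where }\tau_i=2(E+3\eta_i)/\kappa .$$

If $r_i\ge\tau_i$, this gives $r_{i+1}\le r_i-\kappa\eta_i/4$. Otherwise it gives $r_{i+1}\le2\tau_i$. Within a sweep,

$$2\tau_i-2\tau_{i+1}=12\rho^4\eta_i/\kappa\le\kappa\eta_{i+1}/4 .$$

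By induction, in the sweep starting at $i_0\in\{0,N\}$,

$$r_{i+1}\le\max\Big\{r_{i_0}-\frac\kappa4\sum_{l=i_0}^i\eta_l,\ 2\tau_i\Big\}.$$

We have $r_0\le C\delta\le\kappa\delta/(8\rho)$, so (5) gives $r_N\le2\tau_{N-1}\le C\delta^2/\rho$. The second sweep then has $r_{2N}\le C\delta^2/\rho$, and $r_i\le C\rho^3\delta$ throughout. By (8) and (9),

$$\|P\nabla f(z')\|+\|z''-z'\|\le C\delta^2/\rho,\qquad\|u_i-z'\|\le C\rho^3\delta\quad(N\le i\le2N).\tag{10}$$

*Step 3: the momentum step.* By (2), (5) and (10), the final $x$ satisfies $\|x-z'\|\le C\delta$. It is a convex combination $\sum_i\lambda_iw_i$ of the answers in the second sweep. The point $\bar x=\sum_i\lambda_i\bar w_i$ lies in $F$, and (7) gives $\|\bar x-x^*\|\le C\delta$.

Let $g=\nabla f(z')$. By the optimality of $w_i$, together with (3), (7) and (10),

$$\langle g,w_i-\bar w_i\rangle\le\langle g-v_i,w_i-\bar w_i\rangle\le C\rho^3\delta^2\qquad(N\le i<2N).$$

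Also $\langle g,\bar x-x^*\rangle\le\|Pg\|\,\|\bar x-x^*\|\le C\rho^3\delta^2$. With Assumption 2, these bounds give

$$\langle g,x-z'\rangle\le-\Delta(z')/M+C\rho^3\delta^2 .$$

The next round starts at $z^+=(1-\rho)z''+\rho x=z'+\theta(x-z')$, where $\theta=\rho+(1-\rho)\beta\in[\rho,2\rho]$. By smoothness and (6),

$$\Delta(z^+)\le(1-\rho/M)(1+4\rho^2)\delta^2+C\rho^2\delta^2\le(1-\rho^2)^2\delta^2.\qquad\square$$

**Proof of Theorem 1.** By (4), the warm-up ends with

$$\Delta(z_{T_0})\le Me^{-1/(M\rho^2)}+2M\rho^9\le\rho^8=\delta_0^2 .$$

Lemma 2 therefore applies to every round. If $z_T$ belongs to round $k$, then $\Delta(z_T)\le2\delta_k^2$. Smoothness gives $0\le\Delta(z_T)-s\,\mathcal G(z_T)+s^2/2$ for all $s\in[0,1]$. Taking $s=2\delta_k$ yields $\mathcal G(z_T)\le2\delta_k$.

Finally, $\ln(1/\delta_k)\ge(k+1)\rho^2$, so

$$T-T_0\le2(k+1)N_k\le4\rho^{-6}\ln^2(1/\delta_k).$$

Hence $\delta_k\le\exp(-\frac12\rho^3\sqrt{T-T_0})$. $\square$

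### A.3 Lower Bound for Open-Loop Schedules

**The instances.** For $J\ge1$, let $\mathbf c=(1,\dots,1)/\sqrt J\in\mathbb R^J$ and

$$\mathcal X=\{(a,b,h)\in\mathbb R\times\mathbb R^J\times\mathbb R:\ |a|\le1,\ \tfrac12\|b\|^2\le h\le\tfrac12\}.$$

Given $a^*\in[-\frac12,\frac12]$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_J)$ with $\omega_j\in[\frac14,\frac12]$, write $e=a-a^*$ and define

$$f(a,b,h)=h+\tfrac12\langle b,\Omega b\rangle+\tfrac12e^2-\tfrac1{10}e^2\langle\mathbf c,b\rangle .$$

Start at $x_0=z_0=(1,\mathbf c,\frac12)$ and take $D=3$. To make $f$ globally smooth with an absolute $L$, multiply it by a smooth radial cutoff equal to one on the ball of radius $10$. On that ball, $f$ has degree at most two in each coordinate, so central differences are exact.

On $\mathcal X$, the Hessian form in a direction $(\dot a,\dot b,\dot h)$ is at least

$$0.8\,\dot a^2-0.6\,|\dot a|\,\|\dot b\|+0.25\,\|\dot b\|^2\ge0,$$

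so $f$ is convex there. With $x^*=(a^*,0,0)$, we have $f(x^*)=0$ and

$$f(z)\ge h+0.4e^2\ge0.4\|z-x^*\|^2.\tag{11}$$

Moreover, $g^*=(0,0,1)$, $F=[-1,1]\times\{0\}\times\{0\}$ and $h\ge0.4\operatorname{dist}(z,F)^2$. Within distance one of $x^*$, we have $\partial_a^2f\ge0.8$. Assumptions 1–4 therefore hold with an absolute $M$.

**The dynamics.** Fix a schedule and put $e_t=a(z_t)-a^*$. If $e_t\ne0$, the oracle answer is unique, and

$$a(w_t)=-\operatorname{sign}(e_t),\qquad b(w_t)=\tfrac1{10}e_t^2\,\mathbf c-\Omega\,b(z_t).$$

The last vector has norm below one, so the constraint $h\le\frac12$ is inactive. Up to the first $t$ with $e_t=0$, each $a(z_t)$ lies in a finite set determined by the schedule. After discarding countably many $a^*$, we may therefore assume $e_t\ne0$ for all $t$. The sequence $(e_t)$ then does not depend on $\Omega$.

Define polynomials in $\zeta$ by $X_0=Z_0=1$ and

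$$W_t(\zeta)=e_t^2/10+\zeta Z_t(\zeta),$$

updating $X_t,Z_t$ by the same convex combinations as $x_t,z_t$. Then $b_j(z_t)=Z_t(-\omega_j)/\sqrt J$. By induction, $Z_t$ has degree at most $t$, and $|Z_t|\le1$ on the disc $|\zeta|\le\frac34$.

At the negative points $-\omega_j$, terms can cancel. We first prove a lower bound at $\zeta=\frac12$, where they cannot, and then transfer it. Put

$$\ell_t=W_t(\tfrac12)=e_t^2/10+\tfrac12Z_t(\tfrac12).\tag{12}$$

**Lemma 4.** There is an absolute $C$ such that, for every schedule and $T\ge1$, the bound $\min_{t\le T}\ell_t\ge e^{-C\sqrt T}$ holds for a set of $a^*$ of measure at least $\frac12$.

*Proof.* Set

$$m=\lceil\sqrt T\rceil,\qquad\sigma=2^{-m-4}(T+1)^{-3},\qquad\delta=\sigma^3/10 .$$

Since $\frac12\le\ell_0\le1$, the convex updates give, for $t\ge1$,

$$Z_t(\tfrac12),\ X_t(\tfrac12)\ \ge\ \min_{s<t}\ell_s,\qquad\ell_t\ge\tfrac12\min_{s<t}\ell_s.\tag{13}$$

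Let $t_k$ be the first time at which $\ell_t\le\delta\,128^{-k}$, or $\infty$ if there is none. By (13), $\ell_{t_k}>\frac12\delta\,128^{-k}$. So the finite $t_k$ increase strictly, and $\ell_{t_{k+1}}\le\ell_{t_k}/64$.

Call $a^*$ *exceptional* if, for some $k$, the times $(i,j,l)=(t_k,t_{k+1},t_{k+2})$ satisfy $l\le T$ and $l-i\le m$. If $a^*$ is not exceptional, then $t_{2m}>T$. In that case $\min_{t\le T}\ell_t>\delta\,128^{-2m}\ge e^{-C\sqrt T}$. It remains to bound the measure of the exceptional set.

Consider such a triple. By (12), $|e_i|,|e_j|,|e_l|\le\sigma$. Unrolling Algorithm 1 between times $s<t$ gives

$$z_t=A_{st}z_s+B_{st}x_s+\cdots,\qquad x_t=\Gamma_{st}x_s+\cdots,$$

where the omitted terms are multiples of $w_s,\dots,w_{t-1}$. All coefficients are nonnegative and depend only on the schedule, and the same identities hold for the polynomials. Evaluating at $\frac12$ and using (12) and (13),

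$$A_{st}+B_{st}\le2\ell_t/\ell_s\le\tfrac1{32}\qquad\text{for }s<t\text{ in }\{i,j,l\}.\tag{14}$$

*Step 1: the momentum must carry substantial weight.* Set $\pi_j=1$ and, for $i\le t<j$,

$$\pi_t=\pi_{t+1}(1-\alpha_{t+1})(1-\eta_t),\qquad p_t=\pi_{t+1}(1-\alpha_{t+1})\eta_t,\qquad q_t=\pi_{t+1}\alpha_{t+1}.$$

Then $\pi_i=A_{ij}$, $\pi_{t+1}=\pi_t+p_t+q_t$, and

$$\pi_{t+1}z_{t+1}=\pi_tz_t+p_tw_t+q_tx_{t+1}.\tag{15}$$

Summing the polynomial version of (15) gives $\sum_tp_t\ell_t\le Z_j(\frac12)\le\delta$. Thus $p_te_t^2\le\sigma^3$, and so $\min\{p_t,|e_t|\}\le\sigma$.

We have $\frac12\le|a(w_t)-a^*|\le\frac32$ and $|a(x_{t+1})-a^*|\le\frac32$. Take first coordinates in (15), subtract $\pi_{t+1}a^*$, and use $|u+v|\ge|u|+|v|-2\min\{|u|,|v|\}$. This gives

$$\pi_{t+1}|e_{t+1}|\ge\pi_t|e_t|+\tfrac12p_t-\tfrac32q_t-3\sigma .$$

Put $Q=\sum_tq_t$, so that $\sum_tp_t\ge\frac{31}{32}-Q$ by (14). Summing the last display gives

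$$2Q\ge\tfrac{31}{64}-(3m+1)\sigma\ge\tfrac14 .$$

Since $\Gamma_{it}$ is nonincreasing in $t$, it follows that

$$B_{ij}=\sum_{i\le t<j}q_t\Gamma_{i,t+1}\ge\Gamma_{ij}/8 .$$

*Step 2: eliminating the stored point $x_i$.* By Step 1 and (14),

$$B_{il}=A_{jl}B_{ij}+B_{jl}\Gamma_{ij}\le B_{ij}/4 .$$

Write $B_{il}=\theta B_{ij}$ with $\theta\in[0,\frac14]$, taking $\theta=0$ if $B_{ij}=0$. Then

$$z_l-\theta z_j-(A_{il}-\theta A_{ij})z_i=\sum_{i\le t<l}c_tw_t .$$

The numbers $\theta$, $c_t$ and $K=1-\theta-A_{il}+\theta A_{ij}\ge\frac12$ depend only on the schedule and the triple. Taking first coordinates,

$$\Big|Ka^*-\sum_{i\le t<l}c_t\,a(w_t)\Big|\le2\sigma .$$

Each $a(w_t)$ is $\pm1$. So $a^*$ is within $4\sigma$ of one of at most $2^m$ numbers determined by the schedule and the triple. There are at most $(T+1)^3$ triples. The exceptional set therefore has measure at most $8\sigma\,2^m(T+1)^3=\frac12$. $\square$

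**Proof of Theorem 2.** Draw $a^*$ uniformly from $[-\frac12,\frac12]$, and condition on the event in Lemma 4. By (11),

$$f(z_t)-f^*\ge0.4e_t^2+\frac1{2J}\sum_{j=1}^JZ_t(-\omega_j)^2.\tag{16}$$

By (12), each $t\le T$ has either $e_t^2\ge5\ell_t$ or $Z_t(\frac12)\ge\ell_t$. In the first case, (16) gives the required bound directly. Consider the second case.

Let $I=[-\frac12,-\frac14]$. Let $\nu$ be the harmonic measure of the domain $\{|\zeta|<\frac34\}\setminus I$ at the point $\frac12$, and put $\vartheta=\nu(I)>0$. For any polynomial $Z$, subharmonicity gives $\ln|Z(\frac12)|\le\int\ln|Z|\,d\nu$ (Ransford, 1995, Section 4.3). Since $|Z_t|\le1$ on the disc,

$$\int_I\ln\frac1{|Z_t|}\,d\nu\le\ln\frac1{\ell_t},\tag{17}$$

and the integrand is nonnegative.

For (a), take $J=1$ and draw $-\omega_1$ from $\nu|_I/\vartheta$, independently of $a^*$. By (17) and Markov's inequality, $|Z_T(-\omega_1)|\ge\ell_T^{2/\vartheta}$ with conditional probability at least $\frac12$. Now apply (16).

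For (b), take $J=4T^2$ and $\omega_j=\frac14+\frac j{4J}$. By (17), $\max_I|Z_t|\ge\ell_t^{1/\vartheta}$. The Markov brothers' inequality for polynomials of degree at most $T$ gives $\max_I|Z_t'|\le8T^2\max_I|Z_t|$. Every point of $I$ is within $1/(16T^2)$ of some $-\omega_j$. Hence some $j$ has $|Z_t(-\omega_j)|\ge\frac12\ell_t^{1/\vartheta}$. Apply (16) for each $t\le T$, absorbing the factor $J$ into $e^{C\sqrt T}$. $\square$

### A.4 Lower Bound without Momentum

**Proof of Theorem 3.** Split $X\in\mathbb R^{4\times4}$ into $2\times2$ blocks, and let $R(X)$ be the traceless symmetric part of $X_{11}$. Put $H=\operatorname{diag}(8,8,4,4)$, $X^*=\operatorname{diag}(\frac12,\frac12,0,0)$ and

$$f(X)=-\langle H,X\rangle+\tfrac12\|X-X^*\|^2+\tfrac12\langle R(X),X_{12}+X_{21}\rangle .$$

The last term is at most $\frac{\sqrt2}4\|X\|^2$ in absolute value, so the Hessian has eigenvalues in $[\frac14,2]$. Since $\nabla f(X^*)=-H$, the point $X^*$ is optimal. Strong convexity and Lemma 1 give Assumptions 1–4. Start at $\operatorname{diag}(1,0,0,0)$.

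Let $Z$ be positive semidefinite with trace one. Then $G=-\nabla f(Z)$ is symmetric and $\|G-H\|<3$, so its eigenvalues lie in $(1,11)$. The oracle therefore returns $W=(p,q)(p,q)^\top$ for a unit leading eigenvector $(p,q)\in\mathbb R^2\times\mathbb R^2$. In particular, all iterates are positive semidefinite with trace one. Define

$$h=\operatorname{tr}Z_{22},\qquad a=\|R(Z)\|_{\rm op}\le\tfrac12,\qquad k=\|q\|^2=\operatorname{tr}W_{22}.$$

On traceless symmetric $2\times2$ matrices, $\|\cdot\|_{\rm op}$ is a Euclidean norm. We have $\|R(Z)p\|=a\|p\|$, $\|R(W)\|_{\rm op}=(1-k)/2$ and $\|Z_{21}\|_{\rm op}\le\sqrt h$.

The second block of the eigenvector equation is $(\lambda I-G_{22})q=-(Z_{21}+R(Z)/2)p$. It gives $(a/2-\sqrt h)\sqrt{1-k}\le11\sqrt k$. For $k\le\frac12$, this implies

$$a^2\le8h+2048k,$$

and for $k>\frac12$ that bound is trivial. With $c_1=2^{-14}$, we obtain $3c_1a^2\le h+k/2$.

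Use the potential $\Psi=h+c_1a^3$. Strong convexity gives $f(Z)-f^*\ge4h+a^2/4\ge\Psi$. Let $\Psi^+$ be its value at $Z+\eta(W-Z)$, and put $\Lambda=\|R(W)-R(Z)\|_{\rm op}\le1$. Every Euclidean norm satisfies (Nesterov, 2008, Lemma 4)

$$\|y\|^3\ge\|x\|^3+3\|x\|\langle x,y-x\rangle+\tfrac12\|y-x\|^3 .$$

Consequently,

$$\Psi^+\ge\Psi-2\eta h+\tfrac12\eta k+\tfrac12c_1\eta^3\Lambda^3.\tag{18}$$

If $\Psi\le c_1/512$, then $a\le\frac18$, so either $k\ge\frac12$ or $\Lambda\ge\frac18$. In both cases, (18) gives, for an absolute $C_1$,

$$\Psi^+\ge\Psi-2\eta\Psi+\frac{c_1}{1024}\eta^3\ge\Psi-C_1\Psi^{3/2}.\tag{19}$$

For arbitrary $\Psi$, we have $\Psi^+\ge\min\{\Psi/16,\ c_1/512\}$, by three cases:

- If $\eta\le\frac14$, then (18) gives $\Psi^+\ge\Psi/2$.
- If $\frac14\le\eta\le\frac78$, the new $h$ is at least $(h+k)/8\ge\Psi/16$.
- If $\eta\ge\frac78$, then either $k\ge\frac12$ and the new $h$ is at least $\frac7{16}$, or the new $a$ is at least $\frac78\cdot\frac14-\frac18\cdot\frac12>\frac18$.

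Let $\psi=\min\{c_1/512,(2C_1)^{-2}\}$. If $\Psi\le\psi$, then (19) gives $(\Psi^+)^{-1/2}\le\Psi^{-1/2}+C_1$. Otherwise $\Psi^+\ge\psi/16$. In either case, $\Psi^{-1/2}$ grows by at most an absolute constant per iteration. Initially $\Psi=c_1/8$, and the theorem follows. $\square$

**Proof of Remark 3.** The original schedule has $\eta_t=\eta=T^{-1/2}$, $\alpha_t=\frac1{t+1}$ and $\gamma_t-\eta=\frac{\eta}{(t+1)(t+2)}$. Here $D=2$. The identity

$$x_{t+1}-y_{t+1}=(1-\gamma_t)(x_t-z_t)+(\gamma_t-\eta)(w_t-z_t)$$

gives $\|x_{t+1}-y_{t+1}\|\le2\sum_{s\le t}(\gamma_s-\eta)\le2\eta$. Hence $\|z_{t+1}-y_{t+1}\|\le\eta/4$ for $t\ge6$.

Every extreme point is at distance at least $1/\sqrt2$ from $X^*$. So either $\|z_t-X^*\|>\frac15$, or $\|w_t-z_t\|\ge\frac12$ and $\|z_{t+1}-z_t\|\ge\eta/4$. In both cases, one of the two iterates is at distance at least $\eta/8$ from $X^*$. By strong convexity, its error is at least $1/(512T)$. $\square$
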